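\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EL}{\mathcal{L}}
\newcommand{\SPreg}{\mathsf{SP}\text{-}\mathsf{Regret}}
\DeclareMathOperator{\val}{val}

\title{A One-Lemma Analysis of the Online Saddle Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online saddle point problem, in which two players try to keep their total payoff near the value of the sum of a sequence of convex-concave games. Rivera Cardoso, Wang and Xu proved that playing the saddle point of the past games has SP-Regret at most $\frac{8G^2}{H}(1+\ln T)$ when the payoffs are $H$-strongly convex-concave and $G$-Lipschitz. We prove this theorem in a few lines, with no be-the-leader induction and no estimate of how far the saddle point moves. The payoff in round $t$ equals the increment of the value of the cumulative game up to an error of $G^2/(2Ht)$, and the increments telescope. The argument lowers the constant from $8$ to $1/2$, which is sharp for this algorithm. It also recovers their bound for general convex-concave payoffs. With the regularizer added only once, it gives SP-Regret $O(\sqrt T)$ in general and $\sqrt{2T\ln d}$ for matrix games with at most $d$ actions per player.
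\end{abstract}

\section{Introduction}

This paper concerns the \emph{online saddle point} (OSP) problem of Rivera Cardoso, Wang and Xu \cite{CWX}. Fix nonempty compact convex sets $X\subset\mathbb R^{d_1}$ and $Y\subset\mathbb R^{d_2}$. In round $t=1,\dots,T$, a minimizing player and a maximizing player commit to a pair $(x_t,y_t)\in X\times Y$. They then learn the payoff function $\EL_t$, which is convex in $x$ and concave in $y$. Their performance is measured by the \emph{saddle-point regret}
\begin{equation}\label{eq:regret}
\SPreg(T)=\left|\sum_{t=1}^T\EL_t(x_t,y_t)-\min_{x\in X}\max_{y\in Y}\sum_{t=1}^T\EL_t(x,y)\right|.
\end{equation}
When $Y$ is a single point, the expression inside the absolute value is the usual regret of online convex optimization (OCO).

The main theorem of \cite{CWX}, their Theorem~1, states that a two-player version of Follow-the-Leader, called \textsf{SP-FTL}, has logarithmic SP-Regret on strongly convex-concave payoffs. Their proof goes through the payoffs $\EL_t(x_{t+1},y_{t+1})$ of players who see one round ahead. Two inductions compare the sum of these payoffs with the benchmark in \eqref{eq:regret}, up to the path lengths of the two players. A separate argument combines the optimality conditions of both players in consecutive rounds to bound $\|x_t-x_{t+1}\|+\|y_t-y_{t+1}\|$. The same two lemmas support their SP-Regret bounds for general payoffs and for matrix games.

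Both lemmas can be avoided, because we need only the value of the updated game and not its saddle point. Freezing $y=y_t$ bounds that value from below, and freezing $x=x_t$ bounds it from above. Each bound is a problem for a single player, whose current action was optimal before $\EL_t$ arrived. By moving a distance $r$, this player gains at most $Gr-Htr^2/2\le G^2/(2Ht)$. Summing over $t$ gives the theorem.

\subsection{Main Contributions}

Our main contribution is a short proof of \cite[Theorem~1]{CWX} at full strength (Theorem~\ref{thm:main}). It covers the same algorithm, any starting point, any norm, nonsmooth payoffs, and both signs in \eqref{eq:regret}. The resulting bound is $16$ times smaller. The only outside result we use for it is the minimax theorem, which ensures that the algorithm plays saddle points.

We then deduce the bounds for general convex-concave payoffs in \cite[Theorem~2 and Corollary~1]{CWX}, again for the original algorithm (Theorem~\ref{thm:general} and Corollary~\ref{cor:euclid}).

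Finally, our lemma asks only the newest payoff to be Lipschitz. It therefore applies to a variant that adds a possibly non-Lipschitz regularizer once, at the start. This variant removes the logarithmic factors in $T$ from the bounds of \cite{CWX} for general payoffs and for matrix games (Theorem~\ref{thm:once} and Corollary~\ref{cor:matrix}). We do not treat the bandit, impossibility or knapsack results of \cite{CWX}.

\section{Literature Review}

The closest works are \cite{CWX} and its companion on matrix games by Rivera Cardoso, Abernethy, Wang and Xu \cite{CAWX}. Both use the two lemmas described above, which adapt the be-the-leader method of Kalai and Vempala \cite{KV}. We know of no other proof of the theorem. Later work has concentrated on different benchmarks. Zhang, Zhao, Luo and Zhou \cite{ZZLZ} compare with the sum of the values of the individual games, and Meng and Liu \cite{ML} study duality gaps. Vyas and Bullins \cite{VB} obtain logarithmic bounds in the strongly convex-concave setting, but for a static duality gap rather than for \eqref{eq:regret}.

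For one player, the method we use is standard. Telescoping the optimal value of the cumulative loss is the idea of McMahan's Strong FTRL Lemma \cite{McM}; see also Orabona's monograph \cite{Ora} and the primal-dual analysis of Shalev-Shwartz and Kakade \cite{SK}. When $Y$ is a point, Theorems~\ref{thm:main} and~\ref{thm:once} give the familiar OCO bounds from this literature, with the same constants. Bracketing the value of a game between two best responses is also standard. In \cite{ZZLZ}, for example, it relates the duality gap to the value of each round's game. Our observation is that this bracket, applied to the \emph{cumulative} game, carries the one-player argument over to two players without loss. Lemma~\ref{lem:value} can also be read as a quantitative counterpart of Mills's formula \cite{Mills} for the derivative of the value of a matrix game.

\section{Preliminaries}

Each of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ carries an arbitrary norm, written $\|\cdot\|$. All functions below are real-valued and continuous.

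We call $\EL:X\times Y\to\mathbb R$ \emph{$G$-Lipschitz} if it is $G$-Lipschitz in each variable when the other is held fixed. The joint Lipschitz condition of \cite{CWX} implies this one.

For $\mu>0$, a function $f$ on a convex set is \emph{$\mu$-strongly convex} if, for all points $u,v$ and all $s\in(0,1)$,
\begin{equation}\label{eq:sc}
f\bigl(u+s(v-u)\bigr)-f(u)\le s\bigl(f(v)-f(u)\bigr)-\frac{\mu}{2}\,s(1-s)\|v-u\|^2 .
\end{equation}
The subgradient inequality that serves as the definition in \cite{CWX} implies \eqref{eq:sc}: apply it from the base point $u+s(v-u)$ to $u$ and to $v$, and average with weights $1-s$ and $s$. A function $F$ on $X\times Y$ is \emph{$\mu$-strongly convex-concave} if every $F(\cdot,y)$ and every $-F(x,\cdot)$ is $\mu$-strongly convex. Taking $\mu=0$ gives \emph{convex-concave}. The parameters $\mu$ add when functions are added.

Write $\val(F)=\min_{x\in X}\max_{y\in Y}F(x,y)$. Two facts are immediate from this definition. First, for every $(\hat x,\hat y)\in X\times Y$,
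\begin{equation}\label{eq:bracket}
\min_{x\in X}F(x,\hat y)\le\val(F)\le\max_{y\in Y}F(\hat x,y).
\end{equation}
Second, for constants $a$ and $b$,
\begin{equation}\label{eq:shift}
a\le F'-F\le b\ \text{ on }X\times Y\quad\Longrightarrow\quad a\le\val(F')-\val(F)\le b .
\end{equation}

The pair $(\hat x,\hat y)$ is a \emph{saddle point} of $F$ if $\hat x$ minimizes $F(\cdot,\hat y)$ and $\hat y$ maximizes $F(\hat x,\cdot)$. In that case $F(\hat x,\hat y)=\val(F)$ by \eqref{eq:bracket}. The minimax theorem \cite{Sion} says that $\min_x\max_yF=\max_y\min_xF$ for every continuous convex-concave $F$ on $X\times Y$. Such an $F$ therefore has saddle points, namely the pairs with $\hat x\in\arg\min_x\max_yF$ and $\hat y\in\arg\max_y\min_xF$.

Throughout, $F_t=\EL_1+\dots+\EL_t$ is the cumulative game, and $F_0=0$.

\section{The Online Saddle Point Problem}

\subsection{The Strongly Convex-Concave Case}

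Algorithm~\ref{alg:ftl} is the algorithm of \cite{CWX}. Every pair is a saddle point of $F_0=0$, so its first move is arbitrary.

\begin{algorithm}[h]
\caption{Saddle-Point Follow-the-Leader (\textsf{SP-FTL}) \cite{CWX}}
\label{alg:ftl}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Play a saddle point $(x_t,y_t)$ of $F_{t-1}$
\STATE Receive $\EL_t$ and set $F_t\leftarrow F_{t-1}+\EL_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If $\EL_1,\dots,\EL_T$ are $H$-strongly convex-concave and $G$-Lipschitz, then the iterates of \textsf{SP-FTL} satisfy
\[
\SPreg(T)\le\frac{G^2}{2H}\sum_{t=1}^T\frac1t\le\frac{G^2}{2H}(1+\ln T).
\]
\end{theorem}

The bound holds for each realized sequence, so the payoffs may be chosen adaptively. Its proof rests on one lemma.

\begin{lemma}\label{lem:value}
Let $(\hat x,\hat y)$ be a saddle point of $F$. If $\EL$ is $G$-Lipschitz and $F+\EL$ is $\mu$-strongly convex-concave with $\mu>0$, then
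\[
\bigl|\val(F+\EL)-\val(F)-\EL(\hat x,\hat y)\bigr|\le\frac{G^2}{2\mu}.
\]
\end{lemma}

\begin{proof}
Let $f=(F+\EL)(\cdot,\hat y)$, fix $x\in X$, and put $r=\|x-\hat x\|$. For $s\in(0,1)$,
\[
-Gsr\;\le\;f\bigl(\hat x+s(x-\hat x)\bigr)-f(\hat x)\;\le\;s\bigl(f(x)-f(\hat x)\bigr)-\frac\mu2\,s(1-s)r^2 .
\]
The left inequality holds because $\hat x$ minimizes $F(\cdot,\hat y)$ and $\EL$ is $G$-Lipschitz. The right one is \eqref{eq:sc}. Dividing by $s$ and letting $s\to0$ gives
\[
f(x)-f(\hat x)\ge\frac\mu2r^2-Gr\ge-\frac{G^2}{2\mu}.
\]
Since $\hat y$ minimizes $-F(\hat x,\cdot)$, the same calculation applies to $-(F+\EL)(\hat x,\cdot)$ at $\hat y$. By \eqref{eq:bracket}, these two estimates place $\val(F+\EL)$ within $G^2/(2\mu)$ of $(F+\EL)(\hat x,\hat y)=\val(F)+\EL(\hat x,\hat y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair $(x_t,y_t)$ is a saddle point of $F_{t-1}$, and $F_t=F_{t-1}+\EL_t$ is $Ht$-strongly convex-concave. By Lemma~\ref{lem:value},
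\[
\bigl|\val(F_t)-\val(F_{t-1})-\EL_t(x_t,y_t)\bigr|\le\frac{G^2}{2Ht}.
\]
Sum over $t=1,\dots,T$, using the triangle inequality and $\val(F_0)=0$.
\end{proof}

\begin{remark}[Sharpness]
The constant $1/2$ cannot be lowered for \textsf{SP-FTL}. Fix $0<g<G$ and put $a=(G-g)/H$. Let $Y$ be a point, $X=[-a,a]$, $x_1=0$ and $\EL_t(x)=\frac H2x^2+(-1)^tgx$. These functions are $H$-strongly convex and $G$-Lipschitz. For odd $t$ we have $x_t=0$ and $x_{t+1}=\min\{a,g/(Ht)\}$. For even $T$ we have $\val(F_T)=0$, and hence
\[
\SPreg(T)\ge\sum_{t<T,\ t\text{ odd}}g\min\Bigl\{a,\frac g{Ht}\Bigr\}=\frac{g^2}{2H}\ln T+O(1)\qquad(T\to\infty).
\]
Here $g$ can be taken arbitrarily close to $G$.
\end{remark}

\subsection{The General Convex-Concave Case}

Now suppose that the payoffs are only convex-concave. Take $1$-strongly convex regularizers $R_X:X\to[0,M_X]$ and $R_Y:Y\to[0,M_Y]$, and put
\[
R(x,y)=R_X(x)-R_Y(y),\qquad\text{so that}\quad -M_Y\le R\le M_X .
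\]
For a parameter $\eta>0$, the algorithm \textsf{SP-RFTL} of \cite{CWX} is \textsf{SP-FTL} run on the functions $\EL_t+R/\eta$. Its regret is still measured on the functions $\EL_t$. The next statement is \cite[Theorem~2]{CWX}, with $1/2$ in place of $8$.

\begin{theorem}\label{thm:general}
Let $\EL_1,\dots,\EL_T$ be convex-concave and $G$-Lipschitz, and let $R_X$ and $R_Y$ be $G_R$-Lipschitz. Then \textsf{SP-RFTL} satisfies
\[
\SPreg(T)\le\frac\eta2\Bigl(G+\frac{G_R}\eta\Bigr)^2(1+\ln T)+\frac{T}{\eta}(M_X+M_Y).
\]
\end{theorem}

Euclidean regularizers give \cite[Corollary~1]{CWX}.

\begin{corollary}\label{cor:euclid}
Suppose also that the norms are Euclidean, that $X$ and $Y$ lie in balls of radius $D$ about the origin, and that $T\ge2$. With $R_X(x)=\|x\|_2^2$, $R_Y(y)=\|y\|_2^2$ and $\eta=\frac DG\sqrt{T/\ln T}$, \textsf{SP-RFTL} has $\SPreg(T)=O(GD\sqrt{T\ln T})$.
\end{corollary}

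\begin{proof}
Take $G_R=2D$ and $M_X=M_Y=D^2$. The bound in Theorem~\ref{thm:general} is then at most $(\eta G^2+4D^2/\eta)(1+\ln T)+2TD^2/\eta$, and each term is $O(GD\sqrt{T\ln T})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The functions $\EL_t+R/\eta$ are $(1/\eta)$-strongly convex-concave and $(G+G_R/\eta)$-Lipschitz. By Theorem~\ref{thm:main}, the first term bounds the SP-Regret measured on them. Adding $R/\eta$ to each $\EL_t$ changes the total payoff of the iterates by a number in $[-TM_Y/\eta,\,TM_X/\eta]$. By \eqref{eq:shift}, it changes the benchmark by a number in the same interval. The two regrets therefore differ by at most the length of this interval, which is the second term.
\end{proof}

The logarithm appears because the regularization builds up gradually. It disappears if we add the regularizer once at the start, as is customary in OCO.

\begin{theorem}\label{thm:once}
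Let $\EL_1,\dots,\EL_T$ be convex-concave and $G$-Lipschitz, with $G>0$. Suppose that $\min R_X=\min R_Y=0$ and that $M=\max\{M_X,M_Y\}>0$; the regularizers need not be Lipschitz. If each $(x_t,y_t)$ is a saddle point of $R/\eta+F_{t-1}$, then
\[
\SPreg(T)\le\frac{\eta G^2T}2+\frac M\eta .
\]
For $\eta=\sqrt{2M/(G^2T)}$, the right-hand side equals $G\sqrt{2MT}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:value} with $F=R/\eta+F_{t-1}$, $\EL=\EL_t$ and $\mu=1/\eta$, and sum over $t$. Since $\val(R/\eta)=0$, we get
\[
\Bigl|\val(R/\eta+F_T)-\sum_{t=1}^T\EL_t(x_t,y_t)\Bigr|\le\frac{\eta G^2T}2 .
\]
By \eqref{eq:shift}, $\val(R/\eta+F_T)$ is within $M/\eta$ of $\val(F_T)$.
\end{proof}

If the sets in Corollary~\ref{cor:euclid} contain the origin, as they do in \cite{CWX}, the regularizers $\frac12\|\cdot\|_2^2$ give $\SPreg(T)\le GD\sqrt T$. This order is optimal already for OCO \cite{ABRT}.

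\section{Online Matrix Games}

Let $X$ and $Y$ be probability simplices with the $\ell_1$ norm, and put $d=\max\{d_1,d_2\}\ge2$. The payoffs are $\EL_t(x,y)=x^\top A_ty$ with $A_t\in[-1,1]^{d_1\times d_2}$. Following \cite{CWX,CAWX}, we regularize by
\[
R_X(x)=\ln d_1+\sum_ix_i\ln x_i,\qquad R_Y(y)=\ln d_2+\sum_jy_j\ln y_j ,
\]
where $0\ln0=0$. These functions are not Lipschitz. Those papers therefore confine the players to truncated simplices, and obtain SP-Regret $O(\sqrt T\ln T+\sqrt T\ln d+dTe^{-\sqrt T})$. Theorem~\ref{thm:once} applies on the full simplices.

\begin{corollary}\label{cor:matrix}
With these regularizers and $\eta=\sqrt{2(\ln d)/T}$, the algorithm of Theorem~\ref{thm:once} satisfies
\[
\Bigl|\sum_{t=1}^Tx_t^\top A_ty_t-\min_{x\in X}\max_{y\in Y}\sum_{t=1}^Tx^\top A_ty\Bigr|\le\sqrt{2T\ln d}.
\]
\end{corollary}

\begin{proof}
Since $\|A_ty\|_\infty\le1$ and $\|A_t^\top x\|_\infty\le1$, we may take $G=1$. Both regularizers are continuous, have minimum $0$, and are at most $M=\ln d$. To check \eqref{eq:sc} with $\mu=1$, we use Pinsker's inequality, which states that $\mathrm{KL}(p\,\|\,q)\ge\frac12\|p-q\|_1^2$ for probability vectors $p,q$. For $u,v\in X$ and $z=(1-s)u+sv$, it gives
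\[
(1-s)R_X(u)+sR_X(v)-R_X(z)=(1-s)\,\mathrm{KL}(u\,\|\,z)+s\,\mathrm{KL}(v\,\|\,z)\ge\tfrac12s(1-s)\|u-v\|_1^2 .
\]
The same holds for $R_Y$, so Theorem~\ref{thm:once} applies.
\end{proof}

\section{Conclusion}

The logarithmic bound for \textsf{SP-FTL} follows from a fact about a single round: the payoff at the old saddle point equals the change in the value of the cumulative game, up to $G^2/(2Ht)$. This fact is proved by moving one player at a time, so consecutive saddle points never have to be compared. It gives the main theorem of \cite{CWX} with the sharp constant. Combined with regularization, it also gives $O(\sqrt T)$ SP-Regret for general convex-concave payoffs and for matrix games.

\end{document}
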